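# Which Risk Measures Can a Backtest Enforce?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how little capital a bank can report and still pass a backtest. We say that a backtest *enforces* a risk measure if the smallest average report that passes equals the average conditional risk, whatever the bank privately knows. Following Bayer and Dimitriadis (2022), we consider backtests that are strict, in that they see only losses and reports, and one-sided, in that higher reports never cause a rejection. We show that their Intercept ESR statistic enforces the Expected Shortfall (ES), although the cheapest way to pass is to report the Value at Risk (VaR) plus a constant. Our main result is a converse covering all strict one-sided backtests. A law-invariant convex risk measure can be enforced if and only if it is an optimized certainty equivalent, and in that case an intercept test enforces it. Hence the mixtures of one ES with the mean are the only enforceable coherent or distortion risk measures. The VaR and expectiles, although elicitable, cannot be enforced. We also characterize the Lipschitz functionals that can be enforced with bounded reports.

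## 1. Introduction

The Basel rules for market risk tie capital to the Expected Shortfall (ES) that a bank reports (Basel Committee, 2016), and supervisors check such reports by backtesting. For this purpose, the ES is usually regarded as a poor choice. Unlike the Value at Risk (VaR), it is not elicitable on its own (Weber, 2006; Gneiting, 2011; Fissler and Ziegel, 2016), and the only elicitable law-invariant coherent risk measures are expectiles (Ziegel, 2016).

Bayer and Dimitriadis (2022) formulate two requirements for a supervisory backtest. It should be *strict*, using nothing but the realized returns and the reported risk figure, because the supervisor receives nothing else. It should also be *one-sided*, because capital is costly and only understatement needs to be policed. Their Intercept ESR backtest, built on the empirical ES of the forecast errors, is designed to meet both. Moldenhauer and Pitera (2019) use a closely related statistic, and Wang and Yu (2026) construct sequential strict backtests for iid and AR-GARCH losses. These papers study size under correct forecasts and power against given incorrect ones.

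In this paper, we follow up on the incentive that motivates one-sided testing. A bank that minimizes capital will look for the cheapest reports that pass, and their average is the capital requirement the backtest actually imposes. We say that a backtest *enforces* a risk measure if this amount equals the average conditional risk given the bank's information. We then ask which risk measures can be enforced by any strict one-sided backtest.

We obtain three results.

1. The intercept statistic enforces the ES. No reporting strategy saves more than the critical value plus a term of order $T^{-1/2}$. The cheapest reports that pass are asymptotically unique and equal the VaR plus a constant.
2. A Lipschitz functional can be enforced with bounded reports exactly when it has a monotone minimization formula in one real variable, generalizing that of Rockafellar and Uryasev (2002).
3. The enforceable law-invariant convex risk measures are exactly the optimized certainty equivalents of Ben-Tal and Teboulle (2007), and an intercept test enforces each of them. Among coherent risk measures, only the mixtures of one ES with the mean remain.

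The closest characterization is due to Embrechts et al. (2021). Under a continuity condition, they obtain the same coherent class among Bayes risk measures, which by definition are minimal expected losses over one real variable with a translation-equivariant minimizer. Wang and Zitikis (2021) axiomatize the ES, and Blier-Wong et al. (2026) axiomatize optimized certainty equivalents. These results start from properties of the functional. We start from an arbitrary decision rule on $T$ observations and derive the minimization formula, its dimension and its equivariance.

Our first result uses the fact that a wrong VaR biases the Rockafellar–Uryasev formula upwards. This fact underlies the ridge backtest of Acerbi and Székely (2017), which needs VaR forecasts. Strategic VaR reporting under a given Basel rule is studied by Cuoco and Liu (2006). Foster and Vohra (1998) and Sandroni (2003) ask whether an ignorant forecaster can pass a test. To our knowledge, the question of which capital requirements a backtest can impose has not been raised.

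Section 2 defines enforcement and states the results, Section 3 applies them to familiar risk measures, and Section 4 concludes. Appendix A contains the proofs, and Appendix B the supporting lemmas.

## 2. Theory

### 2.1. Setup and Notation

We work with losses and capital, which are the negatives of the returns and forecasts in Bayer and Dimitriadis (2022). A *data generating process* (DGP) is a sequence of losses $L_t$ adapted to a filtration $(\mathcal F_t)$. The filtration describes the bank's information, including any private randomization. Let $F_t$ be the conditional law of $L_t$ given $\mathcal F_{t-1}$. The *reports* $c_t$ are $\mathcal F_{t-1}$-measurable and may depend on the horizon $T$. They take values in a closed interval $I$ with finite left endpoint $c_0$, possibly unbounded above.

Let $\mathcal P[a,b]$ be the set of laws on $[a,b]$ with the weak topology, and write $\langle\phi,F\rangle=\int\phi\,\mathrm dF$. Functionals $\rho$ on $\mathcal P[a,b]$ are assumed bounded and Borel. We call $\rho$ *concave* if it is concave with respect to mixtures of laws. We put
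$$
\bar c_T=\frac1T\sum_{t=1}^Tc_t\qquad\text{and}\qquad\bar\rho_T=\frac1T\sum_{t=1}^T\rho(F_t).
$$

**Definition 2.1.** A (strict) *backtest* is a sequence of Borel maps $f_T:[a,b]^T\times I^T\to\{0,1\}$ of the losses and reports, where $1$ means rejection. The event of passing is denoted by $A_T$. The backtest is *one-sided* if every $f_T$ is nonincreasing in each report.

This is the definition of Bayer and Dimitriadis (2022), with one-sidedness expressed as a property of the decision rule.

**Definition 2.2.** A backtest *enforces* $\rho$ on $[a,b]$ if the following hold for DGPs with losses in $[a,b]$ and for every $\delta>0$.

- **(E1)** $\mathbb P(A_T\cap\{\bar c_T<\bar\rho_T-\delta\})\to0$, uniformly over all DGPs and all reports.
- **(E2)** For each DGP with $(F_t)$ stationary and ergodic, there are reports with $\mathbb P(A_T\cap\{\bar c_T\le\bar\rho_T+\delta\})\to1$.

A functional on the compactly supported laws is *enforceable* if, on every $[a,b]$, it is enforced by some one-sided backtest with some report range $I$.

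Condition (E1) rules out passing with too little capital. It is uniform, like a size requirement, because the supervisor does not know the bank's information. Condition (E2) rules out tests that achieve this by demanding too much. Both conditions concern averages. A day-by-day guarantee is out of reach, since a well-informed bank can always copy the reports of a less informed one.

### 2.2. The Intercept Backtest

A *loss function* is a convex nondecreasing map $\ell:\mathbb R\to\mathbb R$ with $\ell(0)=0$ and $\ell(x)\ge x$. Its *optimized certainty equivalent* (OCE) is
$$
\rho_\ell(F)=\inf_{v\in\mathbb R}\Big\{v+\int\ell(x-v)\,\mathrm dF(x)\Big\}.\tag{2.1}
$$
The choice $\ell(x)=x_+/\tau$ gives $\mathrm{ES}_\tau$, the ES at tail probability $\tau\in(0,1)$, and the VaR is then a minimizer.

**The Intercept Backtest.** Fix constants $0\le\kappa_T\to0$. The Intercept backtest for $\rho$ rejects if
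$$
\Gamma_T:=\rho\Big(\frac1T\sum_{t=1}^T\delta_{L_t-c_t}\Big)>\kappa_T.\tag{2.2}
$$

This test is one-sided whenever $\rho$ is monotone. For the ES, $\Gamma_T$ is up to sign the intercept estimate in the arXiv version of Bayer and Dimitriadis (2022), where both regression equations contain only a constant. They studentize this estimate. We use fixed critical values because an estimated standard error is partly under the bank's control.

The first theorem does not require bounded losses.

**Theorem 2.3 (Capital Imposed by the Intercept Backtest).** Let $\rho=\rho_\ell$ with $\ell$ Lipschitz, and consider DGPs with $\sup_t\mathbb E L_t^2\le M^2$.

(a) Uniformly over these DGPs and all reports $c_t\ge c_0$,
$$
\mathbf 1_{A_T}\,(\bar\rho_T-\bar c_T-\kappa_T)_+=O_P(T^{-1/2}).
$$

(b) Let $(F_t)$ be stationary and ergodic, let $v_t=v(F_t)$ be an integrable minimizer in (2.1), and put $k=\mathbb E[\rho(F_1)-v_1]$. For every $\delta>0$, the reports $c_t=v_t+k+\delta$ satisfy $\mathbb P(A_T)\to1$ and $\bar c_T-\bar\rho_T\to\delta$ in probability.

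(c) Suppose in addition that the minimizer is almost surely unique. Then, for all reports $c_t\ge c_0$ and all constants $\delta_T\to0$,
$$
\mathbf 1_{A_T\cap\{\bar c_T\le\bar\rho_T+\delta_T\}}\;\frac1T\sum_{t=1}^T|c_t-v_t-k|\xrightarrow{\ \mathbb P\ }0 .
$$

Appendix A contains the proof. For the ES, the test imposes the right average amount of capital, but the cheapest passing reports move one for one with the VaR. By part (c), true ES forecasts that are bounded below are asymptotically rejected unless their distance to the VaR is constant. That distance already varies in pure scale models with changing volatility.

Any strict backtest satisfying (E1) must sometimes reject the true ES. To see this, take two laws with the same ES $r$ and distinct unique VaRs. By (2.1), their equal mixture has ES above $r$. The constant report $r$ is true for a bank that learns each morning which law applies, and too low for a bank that does not, yet both produce the same data. This is the familiar non-convexity of the level sets of the ES; see also Wang et al. (2026, Proposition 3).

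### 2.3. Enforceable Functionals

We now turn to arbitrary backtests. Given laws $G_1,\dots,G_n$, let the type $\theta$ be uniform on $\{1,\dots,n\}$, and let $L$ have conditional law $G_\theta$. A *signal* is a random set $S\subseteq\{1,\dots,n\}$ with $\theta\in S$, drawn from a Markov kernel given $(\theta,L)$. We write $\mathcal L(L\mid S)$ for the conditional law of $L$ given $S$, and $u_S=\max_{i\in S}u_i$ for $u\in\mathbb R^n$.

**Proposition 2.4 (Necessary Conditions).** Suppose that a backtest enforces $\rho$ on $[a,b]$.

(a) $\rho$ is concave.

(b) $\limsup_{p\downarrow0}\rho((1-p)F+pG)\le\rho(F)$ for all $F,G\in\mathcal P[a,b]$.

(c) If the backtest is one-sided, there is a constant $C$ with the following property. For all $n$ and $G_1,\dots,G_n\in\mathcal P[a,b]$, there is $u\in I^n$ with $\frac1n\sum_i(u_i-c_0)\le C$ and
$$
\mathbb E\,\rho(\mathcal L(L\mid S))-\mathbb E\,\rho(G_\theta)\le\mathbb E[u_S-u_\theta]\qquad\text{for every signal }S.\tag{2.3}
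$$

One may think of $u_i$ as the report of type $i$. A bank that only observes $S$ can pass by reporting $u_S$, so the extra capital on the right of (2.3) has to cover the extra risk on the left. For Lipschitz functionals, these conditions lead to a complete description.

**Theorem 2.5 (Lipschitz Functionals).** Let $\rho$ be Lipschitz on $\mathcal P[a,b]$ for the Wasserstein distance $W_1$.

(a) Some backtest, not necessarily one-sided, enforces $\rho$ if and only if $\rho$ is concave.

(b) Some one-sided backtest with a compact report range enforces $\rho$ if and only if
$$
\rho(F)=\inf_{v\in V}\Big\{v+\int g(v,x)\,\mathrm dF(x)\Big\}\tag{2.4}
$$
for a bounded set $V\subset\mathbb R$ and a bounded function $g$ on $V\times[a,b]$ that is nonincreasing in $v$ and Lipschitz in $x$, uniformly in $v$.

Both results are proved in Appendix A. The test in part (a) reads auxiliary forecasts from the trailing digits of the report. Strictness alone therefore does not limit the information that reaches the supervisor. It becomes restrictive in combination with one-sidedness.

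### 2.4. Enforceable Risk Measures

A *law-invariant convex risk measure* is a functional on the compactly supported laws that, viewed as a function of bounded random losses on an atomless space, is monotone, cash-additive and convex, with $\rho(0)=0$. It is lower semicontinuous, and hence Borel, on each $\mathcal P[a,b]$ (Jouini et al., 2006). It is *coherent* if it is also positively homogeneous. Our main result assumes no further continuity and no upper bound on reports.

**Theorem 2.6 (Convex Risk Measures).** For a law-invariant convex risk measure $\rho$, the following are equivalent.

(i) $\rho$ is enforceable.

(ii) $\rho=\rho_\ell$ for some loss function $\ell$.

(iii) On every $[a,b]$, the Intercept backtest (2.2) with $I=[2a-b,\infty)$ enforces $\rho$.

A *distortion risk measure* is given on $\mathcal P[a,b]$ by $a+\int_a^b\chi(1-F(x))\,\mathrm dx$, where $\chi$ is nondecreasing with $\chi(0)=0$ and $\chi(1)=1$.

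**Corollary 2.7 (Expected Shortfall).** A law-invariant coherent risk measure, or a distortion risk measure, is enforceable if and only if it equals
$$
(1-\lambda)\,\mathbb E+\lambda\,\mathrm{ES}_\tau\qquad\text{for some }\lambda\in[0,1]\text{ and }\tau\in(0,1).
$$

The proofs in Appendix A rest on the following idea. Inequality (2.3) leaves room for only a one-dimensional family of tangents to $\rho$. By cash-additivity, the translates of a single tangent already form such a family. Convexity makes the tangents vary continuously, so there can be no others, and this yields (2.1).

## 3. Application to Common Risk Measures

Table 1 compares enforcement with the known elicitability properties. It includes the variance and the Range VaR, which Bayer and Dimitriadis (2022) name as further candidates for their approach.

**Table 1.** Elicitability and enforcement by strict backtests.

| Functional | Elicitable | Enforced by some backtest | Enforced by a one-sided backtest |
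|---|---|---|---|
| Mean, entropic risk | yes | yes | yes |
| VaR | yes | no | no |
| Expectile at a level $p>1/2$ | yes | no | no |
| ES | no | yes | yes |
| Variance | no | yes | yes |
| Range VaR | no | no | no |
| Average of the ES at two distinct levels | no | yes | no |

The mean, the ES and the entropic risk are OCEs, the last with $\ell(x)=(e^{\gamma x}-1)/\gamma$. The variance satisfies (2.4) with $w=b-a$, $V=[0,2w^2]$ and $g(v,x)=(x-a-v/(2w))^2-v$. The average of two ES measures is concave and Lipschitz, so its row follows from Theorem 2.5(a) and Corollary 2.7.

The VaR and the Range VaR fail to be concave on Bernoulli laws, and the resulting capital gap can be large. Suppose that each day is independently a stress day with probability $\tau$. Let the loss be uniform on $[1,2]$ on stress days and on $[0,\varepsilon]$ otherwise. The constant report $\varepsilon$ is the true VaR of a bank that cannot foresee stress days. A bank that can foresee them may submit the same report, although its average VaR exceeds $\tau$ however small $\varepsilon$ is.

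Expectiles at levels $p>1/2$ are not concave either. The laws $\frac12\delta_0+\frac12\delta_1$ and $\frac34\delta_0+\frac14\delta_{(3-2p)/p}$ have $p$-expectiles $p$ and $1$. The expectile of their equal mixture is the average of $p$ and $1$ with weights proportional to $1/2$ and $(3-2p)/4$, which lies below $(p+1)/2$.

## 4. Conclusion

We have judged backtests by the capital they impose on a bank that reports strategically. By this criterion, the ES and its mixtures with the mean are the only law-invariant coherent risk measures that a strict one-sided backtest can support. Moreover, the intercept statistic suffices for every convex risk measure that can be enforced at all.

The guarantee is asymptotic and concerns average capital. It does not make the daily reports truthful, and the impossibility results use the uniformity in (E1). Enforcement thus complements elicitability: the latter concerns rewarding accurate forecasts, and the former concerns securing the right amount of capital.

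## Appendix A. Proofs

A continuous function $\phi$ on a compact interval is a *majorant* of $\rho$ there if $\langle\phi,F\rangle\ge\rho(F)$ for all laws $F$ on that interval. It *touches* at $F$ if equality holds.

We use the following case of the minimax theorem of Fan (1953). Let $X$ be a compact convex subset of a Banach space and $Y$ a convex set. If $\Lambda:X\times Y\to\mathbb R$ is convex and continuous in $x$ and concave in $y$, then $\min_x\sup_y\Lambda=\sup_y\min_x\Lambda$.

**Proof of Theorem 2.3.** Let $K\ge1$ be the Lipschitz constant of $\ell$. Put
$$
\psi(x)=\ell(x)-x,\qquad h(v,x)=v+\ell(x-v)=x+\psi(x-v),\qquad h_t(v)=\langle h(v,\cdot),F_t\rangle .
$$
Then $h_t\ge\rho(F_t)$, and
$$
\Gamma_T+\bar c_T=\inf_{m\in\mathbb R}\frac1T\sum_th(c_t+m,L_t).\tag{A.1}
$$

(a) Let $\bar L_T$ be the average loss. If $\psi$ vanishes on a half-line, then $\rho$ is the mean and $\Gamma_T=\bar L_T-\bar c_T$, so the claim follows from Chebyshev's inequality. Otherwise, $\psi(x)\ge\alpha|x|-\beta$ for some $\alpha,\beta>0$, and (A.1) has a smallest minimizer $\hat m$. With $Z(m)=\frac1T\sum_t\{h(c_t+m,L_t)-h_t(c_t+m)\}$, we have
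$$
\Gamma_T+\bar c_T-\bar\rho_T=Z(\hat m)+\frac1T\sum_t\{h_t(c_t+\hat m)-\rho(F_t)\}.\tag{A.2}
$$
The function $Z$ is Lipschitz. Both $Z(0)$ and the right derivative $Z'(m)$ are averages of martingale differences, with variances at most $K^2M^2$ and $K^2$ respectively. Hence
$$
\mathbb E\sup_{|m|\le R}|Z(m)|\le\mathbb E|Z(0)|+\int_{-R}^R\mathbb E|Z'(m)|\,\mathrm dm\le\frac{K(M+2R)}{\sqrt T}.
$$
On $B_T=A_T\cap\{\bar c_T\le\bar\rho_T+1\}$, Jensen's inequality in (A.1) gives
$$
\alpha|\bar L_T-\bar c_T-\hat m|-\beta\le\kappa_T+\bar\rho_T+1-\bar L_T .
$$
Since $\bar c_T\ge c_0$, $\mathbb E|\bar L_T|\le M$ and $\mathbb E|\bar\rho_T|\le KM$, it follows that $\mathbf 1_{B_T}\hat m=O_P(1)$. Thus $\mathbf 1_{B_T}Z(\hat m)=O_P(T^{-1/2})$, and both bounds are uniform. The last sum in (A.2) is nonnegative, and the quantity in (a) vanishes outside $B_T$. This proves (a).

(b) The ergodic theorem gives $\bar c_T-\bar\rho_T\to\delta$. Taking $m=-k-\delta$ in (A.1) yields
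$$
\Gamma_T\le\frac1T\sum_th(v_t,L_t)-\bar c_T=\bar\rho_T-\bar c_T+o_P(1)=-\delta+o_P(1).
$$

(c) Uniqueness excludes the case in which $\psi$ vanishes on a half-line. Define
$$
b_t(N)=\sup_v\big\{|v-v_t|-N(h_t(v)-h_t(v_t))\big\}\ge0 .
$$
By convexity and uniqueness, $b_t(N)\downarrow0$ as $N\to\infty$. With $\mu_t=\int|x|\,\mathrm dF_t$, we have $h_t(v)\ge\alpha|v|-(1+\alpha)\mu_t-\beta$ and $h_t(v_t)\le K\mu_t$. Hence $b_t(1/\alpha)$ is integrable and $\mathbb E\,b_1(N)\to0$.

All remaining statements refer to the event in (c). There, the last sum in (A.2) is $o_P(1)$, so for every large $N$,
$$
\frac1T\sum_t|c_t+\hat m-v_t|\le\frac1T\sum_tb_t(N)+o_P(1)=\mathbb E\,b_1(N)+o_P(1).
$$
The left side is therefore $o_P(1)$. By (a), also $\bar c_T-\bar\rho_T=o_P(1)$. Thus $\hat m=\frac1T\sum_tv_t-\bar c_T+o_P(1)=-k+o_P(1)$, which gives the claim. ∎

**Proof of Proposition 2.4.** (a) Let $F=pG_1+(1-p)G_2$, and let the losses be iid with law $F$ in their natural filtration. By (E2), there are reports depending only on past losses that pass with $\bar c_T\le\rho(F)+\delta$, with probability tending to one.

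Now generate the same losses from iid pairs $(\theta_t,L_t)$, where $\theta_t$ selects the mixture component, and use the filtration
$$
\mathcal F_{t-1}=\sigma\big((\theta_s,L_s)_{s<t},\,\theta_t\big).\tag{A.3}
$$
The same reports are admissible and the observed data have the same law, but now $\bar\rho_T\to p\rho(G_1)+(1-p)\rho(G_2)$. By (E1), this limit is at most $\rho(F)+2\delta$. Let $\delta\downarrow0$.

(b) Otherwise, there are $\delta>0$ and $p_T\le T^{-2}$ with $\rho((1-p_T)F+p_TG)>\rho(F)+2\delta$. Apply the reporting rules given by (E2) for iid losses with law $F$ to iid losses with this perturbed law. The two laws of $(L_1,\dots,L_T)$ differ by at most $1/T$ in total variation, so (E1) fails.

(c) Put $C=3(\sup|\rho|+1+|c_0|)$, and let $\mathcal U$ be the compact set of all $u\in I^n$ with $\frac1n\sum_i(u_i-c_0)\le C$. For a signal with kernel $\pi$, let $\Delta_\pi(u)$ be the left side of (2.3) minus the right side. This is continuous in $u$. Suppose that the claim fails. By compactness, there are $\eta\in(0,1)$ and finitely many kernels such that each $u\in\mathcal U$ satisfies $\Delta_\pi(u)\ge\eta$ for one of them. Let $\pi(u)$ be the first such kernel.

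Let $(\theta_t,L_t)$ be iid copies of $(\theta,L)$ with the filtration (A.3), and take the reports given by (E2) for $\delta=\eta/8$. They have the form $c_t=U_t(\theta_t)$, where $U_t\in I^n$ is a function of $(\theta_s,L_s)_{s<t}$.

If $U_t\notin\mathcal U$, the conditional mean of $\min(c_t-c_0,nC)$ given $(\theta_s,L_s)_{s<t}$ is at least $C$. The law of large numbers for bounded martingale differences therefore gives
$$
\frac CT\,\#\{t\le T:U_t\notin\mathcal U\}\le\bar c_T-c_0+o_P(1)\le\frac C3+o_P(1).
$$
Thus $U_t\in\mathcal U$ on at least half of the days, with probability tending to one.

We now construct a second bank facing the same losses. If $t\le T$ and $U_t\in\mathcal U$, draw $S_t$ from the kernel $\pi(U_t)$ given $(\theta_t,L_t)$, using fresh randomness. Otherwise, put $S_t=\{\theta_t\}$. Let
$$
\mathcal H_{t-1}=\sigma\big((\theta_s,L_s,S_s)_{s<t}\big),\qquad\mathcal F'_{t-1}=\mathcal H_{t-1}\vee\sigma(S_t),\qquad c_t'=\max_{i\in S_t}U_t(i).
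$$
Then $(\mathcal F_t')$ is a filtration to which the losses are adapted, and $c'_t\in I$ is $\mathcal F'_{t-1}$-measurable. Since $c_t'\ge c_t$, the second bank passes whenever the first one does.

Let $F_t'$ be the conditional law of $L_t$ given $\mathcal F'_{t-1}$. The variables
$$
X_t=\{\rho(F_t')-c_t'\}-\{\rho(F_t)-c_t\}
$$
are bounded by $2\sup|\rho|+nC$ and satisfy $\mathbb E[X_t\mid\mathcal H_{t-1}]\ge\eta\,\mathbf 1\{U_t\in\mathcal U\}$. Hence, with probability tending to one, the second bank passes and
$$
\bar\rho_T'-\bar c_T'\ge\bar\rho_T-\bar c_T+\frac\eta2-o_P(1)>\frac\eta4 .
$$
This contradicts (E1). ∎

**Proof of Theorem 2.5.** In both parts, enforcement implies concavity by Proposition 2.4. For concave $\rho$ with Lipschitz constant $K$, let $\Phi$ be the compact convex set of majorants from Lemma B.1.

(a) Let $\rho$ be concave, and let $\phi_0,\dots,\phi_{n-1}\in\Phi$ be a $1/T$-net of $\Phi$. Give each report $c$ the label $j(c)=\lfloor nTc\rfloor\bmod n$. The test passes if $\frac1T\sum_t\phi_{j(c_t)}(L_t)\le\bar c_T$. The summands are uniformly bounded and have conditional means at least $\rho(F_t)$, which gives (E1).

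For (E2), we may assume $\delta\le1$. Every closed interval of length $1/T$ contains all labels. We can thus choose $c_t$ between $\rho(F_t)+\delta/2$ and $\rho(F_t)+\delta/2+1/T$ such that $\langle\phi_{j(c_t)},F_t\rangle\le\rho(F_t)+1/T$. These reports lie in a fixed compact interval and satisfy (E2).

(b) *Necessity.* Let $G_1,G_2,\dots$ be dense in $\mathcal P[a,b]$. Fix $n$, take $u$ from Proposition 2.4(c), and put $U=\{u_1,\dots,u_n\}$. Consider the convex set of kernels $\pi$ that generate from $(\theta,L)$ a variable $Q\in U$ with $Q\ge u_\theta$. For $\phi=(\phi_q)_{q\in U}\in\Phi^U$, put $\Lambda(\phi,\pi)=\mathbb E[\phi_Q(L)-Q]$. Lemma B.1 and (2.3), applied to $S=\{i:u_i\le Q\}$, give
$$
\min_\phi\Lambda(\phi,\pi)=\mathbb E[\rho(\mathcal L(L\mid Q))-Q]\le\mathbb E[\rho(G_\theta)-u_\theta].
$$
By the minimax theorem, a single $\phi$ satisfies this bound for all $\pi$. Maximizing over $\pi$ pointwise yields
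$$
\sum_{i\le n}\langle u_i+g_i,G_i\rangle\le\sum_{i\le n}\rho(G_i),\qquad\text{where }g_i(x)=\max_{q\in U,\ q\ge u_i}\{\phi_q(x)-q\}.
$$
Since $u_i+g_i\ge\phi_{u_i}$, each $u_i+g_i$ is a majorant, and so it must touch at $G_i$. The $g_i$ are $K$-Lipschitz and bounded uniformly in $n$. Any two indices can be labelled $i,j$ so that $u_i\le u_j$ and $g_i\ge g_j$.

These properties are preserved under limits. By compactness of $I$, the Arzelà–Ascoli theorem and a diagonal argument, we obtain pairs $(u_i,g_i)$ having them for all $i\in\mathbb N$.

To remove ties, let $w_i$ be the average of $g_i$ over $[a,b]$, and set $v_i=u_i-w_i$ and $g(v_i,\cdot)=g_i+w_i$. If $u_i\le u_j$ and $g_i\ge g_j$, then $v_i\le v_j$ and $g_i+w_i\ge g_j+w_j$. Moreover, $v_i=v_j$ forces $(u_i,g_i)=(u_j,g_j)$. Hence $g$ is well defined and nonincreasing on $V=\{v_1,v_2,\dots\}$. The two sides of (2.4) are Lipschitz and agree at every $G_i$, so they are equal.

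*Sufficiency.* Extend $g$ to all $y\in\mathbb R$ by $g(y,x)=\inf\{g(v,x):v\in V,\ v\le y\}$. If there is no such $v$, put $g(y,x)=\sup V+B-y$, where $B=\sup_{V\times[a,b]}|g|$. The extension is nonincreasing in $y$ and uniformly Lipschitz in $x$. By monotone convergence, $y+\langle g(y,\cdot),F\rangle\ge\rho(F)$ for all $y$ and $F$. Let the test pass if
$$
\frac1T\sum_tg(c_t-k,L_t)\le k\qquad\text{for some }k\in T^{-1}\mathbb Z\text{ with }|k|\le B+1 .
$$
This test is one-sided. For fixed $k$, each summand has conditional mean at least $\rho(F_t)-c_t+k$ and deviates from its conditional mean by a uniformly bounded amount. Azuma's inequality and a union bound over the $O(T)$ values of $k$ give (E1).

For (E2), let $\delta\le1$. By compactness, there is a finitely valued Borel map $v(F)\in V$ attaining (2.4) within $\delta/4$. Put $k^*=\mathbb E\langle g(v(F_1),\cdot),F_1\rangle$. For large $T$, choose a grid point $k\in[k^*+\delta/4,k^*+\delta/2]$ and report $c_t=v(F_t)+k$. These reports lie in a fixed compact interval. The average in the test tends to $k^*$ in probability, and $\bar c_T\le\bar\rho_T+3\delta/4+o_P(1)$. ∎

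**Proof of Theorem 2.6.** The implication (iii)⇒(i) is immediate.

*(ii)⇒(iii).* Put $w=b-a$. Let $\tilde\ell\le\ell$ be the Lipschitz loss function that equals $\ell$ on $[-w,w]$ and continues along tangent lines. For $F\in\mathcal P[a,b]$, the infimum in (2.1) is attained in $[a,b]$ for both loss functions, so their OCEs agree on $\mathcal P[a,b]$. Passing the test for $\ell$ implies passing the test for $\tilde\ell$. Thus Theorem 2.3(a) gives (E1).

Let $v_t$ be the smallest minimizer in $[a,b]$. The proof of Theorem 2.3(b) then evaluates the loss function only on $[-w,w]$, so it applies to $\ell$. Its reports are at least $a-w=2a-b$. Using it with $\delta/2$ gives (E2).

*(i)⇒(ii).* The mean is an OCE, so assume that $\rho$ is not the mean. We use the terminology introduced before Lemma B.2, in particular $D=\rho-\mathbb E$. Concavity and continuity give $D\ge0$. Hence $D(X)>0$ for some bounded $X$, and convexity gives $D(\lambda X)\ge\lambda D(X)$ for $\lambda\ge1$. There are therefore $R_0>0$ and a law $H_0$ on $[0,R_0]$ with $D(H_0)>4$.

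*Step 1: a tangent with central minimizers.* For $R\ge R_0+2$, let
$$
F^R=(1-\varepsilon)\,\mathrm{Unif}[-1,1]+\varepsilon\,\mathrm{Unif}[-R,R].
$$
Since $D(\mathrm{Unif}[-1,1])\le1$, Lemma B.2(a) allows us to choose $\varepsilon\in(0,1/2]$ with $D(F^R)\le2$. Write $\psi^R=\psi_{F^R}$. As $\psi^R\ge0$ and $\langle\psi^R,F^R\rangle\le2$, there is $y\in[-1,1]$ with $\psi^R(y)\le4$.

If $m$ minimizes $\psi^R$, then $\psi^R\le4$ between $y$ and $m$. Because $\psi^R$ is a majorant of $D$, no translate of $H_0$ fits into this interval. Thus every minimizer satisfies $|m|<R_0+1$. In particular, $\psi^R$ is not constant.

*Step 2: representation of step laws.* Let $G$ be a step law on $[x_1,x_2]$, and let $R\ge R_0+2+x_2-x_1$. On its domain, the function $c\mapsto\langle\psi^R(\cdot+c),G\rangle$ is nonincreasing for $c\le m-x_2$ and nondecreasing for $c\ge m-x_1$. It therefore has a minimizer $c$ between these values. Lemma B.4, applied to the translate of $G$ by $c$, gives
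$$
D(G)=\langle\psi^R(\cdot+c),G\rangle,\qquad\text{with }[x_1+c,x_2+c]\subset[-R+1,R-1].\tag{A.4}
$$

*Step 3: a single function on $\mathbb R$.* Put $R_1=R_0+2$ and $R_{n+1}=R_0+2+2R_n$. Apply (A.4) with $G=F^{R_n}$ and $R=R_{n+1}$. A translate of $\psi^{R_{n+1}}$ is then a majorant of $D$ on $[-R_n-1,R_n+1]$ that touches at $F^{R_n}$. By the uniqueness in Lemma B.2(b), it extends $\psi^{R_n}$.

Iterating, we obtain a convex function $\psi$ on $\mathbb R$ that extends a translate of every $\psi^{R_n}$. It attains its minimum, it is a majorant of $D$ on every compact interval, and $\ell(x)=x+\psi(x)$ is nondecreasing. By (A.4), $\rho$ agrees with the right side of (2.1) on all step laws. Both functionals are monotone and cash-additive, and hence continuous under uniform convergence of quantile functions. They therefore agree on all compactly supported laws.

Evaluating at $\delta_0$ gives $\min\psi=0$. After translating $\psi$ so that $\psi(0)=0$, the function $\ell$ is a loss function. ∎

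**Proof of Corollary 2.7.** The stated mixtures are OCEs with $\ell(x)=(1-\lambda)x+\lambda x_+/\tau$, so they are enforceable.

Conversely, an enforceable distortion risk measure has concave $\chi$, by Proposition 2.4(a) applied to Bernoulli laws. A concave distortion defines a coherent risk measure (Föllmer and Schied, 2016, Chapter 4). It thus suffices to treat coherent $\rho$, and then $\rho=\rho_\ell$ by Theorem 2.6.

By positive homogeneity, $s\,\ell(\cdot/s)$ generates the same OCE for every $s>0$. As $s\uparrow\infty$, these functions decrease to $\alpha x+(\beta-\alpha)x_+$, where $0\le\alpha=\ell'(0-)\le1\le\beta=\ell'(0+)$. Interchanging the infima over $s$ and $v$ gives
$$
\rho(X)=\alpha\,\mathbb EX+\inf_v\{(1-\alpha)v+(\beta-\alpha)\mathbb E(X-v)_+\}.
$$
This is the mean if $\alpha=1$ or $\beta=1$. Otherwise, it is the stated mixture with $\lambda=1-\alpha$ and $\tau=(1-\alpha)/(\beta-\alpha)$. ∎

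## Appendix B. Technical Proofs

**Lemma B.1.** Let $\rho$ be concave and $K$-Lipschitz on $\mathcal P[a,b]$. Let $\Phi$ be the set of $K$-Lipschitz majorants with $\|\phi\|_\infty\le\sup|\rho|+K(b-a)$. Then $\Phi$ is convex and compact in $C[a,b]$, and $\rho(F)=\min_{\phi\in\Phi}\langle\phi,F\rangle$.

*Proof.* Convexity is clear, and compactness follows from the Arzelà–Ascoli theorem. By Kantorovich duality,
$$
\rho(F)=\sup_G\{\rho(G)-KW_1(F,G)\}=\sup_G\min_\phi\{\rho(G)+\langle\phi,F-G\rangle\},
$$
where $\phi$ ranges over the $K$-Lipschitz functions with $\phi(a)=0$. The minimax theorem yields $\phi$ with $\rho(G)\le\rho(F)+\langle\phi,G-F\rangle$ for all $G$. Adding a constant gives a majorant touching at $F$. It takes the value $\rho(F)$ somewhere, so it belongs to $\Phi$. ∎

From now on, $\rho$ is an enforceable law-invariant convex risk measure, and $D(F)=\rho(F)-\int x\,\mathrm dF$. The functional $D$ is translation invariant, and it is concave by Proposition 2.4(a). A *step law* has a compactly supported density with finitely many steps. A step law $F$ is *regular* if its density is positive on a compact interval $J_F$ and zero elsewhere.

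**Lemma B.2.**

(a) $\rho$ is continuous on every $\mathcal P[a,b]$.

(b) For regular $F$, there is exactly one majorant $\psi_F$ of $D$ on $J_F$ that touches at $F$. It is convex and nonnegative, and $x+\psi_F(x)$ is nondecreasing. For every step law $H$ on $J_F$, as $\varepsilon\to0$ from either side,
$$
D(F+\varepsilon(H-F))=D(F)+\varepsilon\langle\psi_F,H-F\rangle+o(\varepsilon).\tag{B.1}
$$

(c) Let $G$ be a step law on $J_F$ and $F_s=(1-s)F+sG$. Then $(s,x)\mapsto\psi_{F_s}(x)$ is continuous on $[0,1)\times\operatorname{int}J_F$.

*Proof.* We realize all random variables on $(0,1)$ with Lebesgue measure.

(a) Let $|X|,|Y|\le M$, $A=\{|X-Y|>\eta\}$ and $\lambda\in(0,1)$. Monotonicity, cash-additivity and convexity give
$$
\rho(Y)\le\eta+(1-\lambda)\rho\Big(\frac X{1-\lambda}\Big)+\lambda\rho\Big(\frac{2M}\lambda\mathbf 1_A\Big)\le\rho(X)+\eta+2\lambda M+\lambda\rho\Big(\frac{2M}\lambda\mathbf 1_A\Big).
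$$
By Proposition 2.4(b) at $\delta_0$, the last term tends to zero with $\mathbb P(A)$. Since $\eta$ and $\lambda$ are arbitrary and the roles of $X$ and $Y$ can be exchanged, $\rho$ is continuous under bounded convergence in probability. Applying this to quantile functions proves (a).

(b) Let $X=F^{-1}$. As a continuous convex function on $L^\infty$, $\rho$ has a subgradient $\nu$ at $X$, and $\nu$ is positive by monotonicity. By the proof of (a), $\nu(\mathbf 1_A)\le\rho(X+\mathbf 1_A)-\rho(X)\to0$ as $\mathbb P(A)\to0$. Hence $\nu$ has an integrable density $z\ge0$, and
$$
\rho(Y)\ge\rho(X)+\int_0^1z(p)\,(Y(p)-X(p))\,\mathrm dp\qquad\text{for all }Y\in L^\infty.\tag{B.2}
$$
Let $Y$ arise from $X$ by exchanging two short intervals of equal length around Lebesgue points $p<p'$ of $z$. Then $\rho(Y)=\rho(X)$. As $X$ is continuous and strictly increasing, shrinking the intervals in (B.2) gives $z(p)\le z(p')$. We may thus take $z$ nondecreasing.

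Define $\phi$ on $J_F$ by $\phi'=z\circ F$ and $\langle\phi,F\rangle=\rho(F)$. The density $f$ of $F$ is bounded away from zero on $J_F$, so $z\circ F$ is integrable. Thus $\phi$ is continuous, convex and nondecreasing.

For small $|\varepsilon|$, the law $F^\varepsilon=F+\varepsilon(H-F)$ is regular. The quotient $((F^\varepsilon)^{-1}(p)-X(p))/\varepsilon$ is uniformly bounded. For all but finitely many $p$, it converges to $-(H(x)-F(x))/f(x)$ at $x=X(p)$. By (B.2), dominated convergence and integration by parts,
$$
\rho(F^\varepsilon)\ge\rho(F)-\varepsilon\int_{J_F}z(F(x))\,(H(x)-F(x))\,\mathrm dx+o(\varepsilon)=\rho(F)+\varepsilon\langle\phi,H-F\rangle+o(\varepsilon).
$$
The left side is concave in $\varepsilon$. A concave function touched from below at an interior point by a differentiable function has the same derivative there. This proves (B.1) with $\psi_F(x)=\phi(x)-x$.

Concavity now gives $D(H)\le\langle\psi_F,H\rangle$ for step laws $H$ on $J_F$, and by (a) for all laws on $J_F$. Point masses show that $\psi_F\ge0$.

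If $\psi$ is another majorant touching at $F$, then $\langle\psi,F^\varepsilon\rangle-D(F^\varepsilon)$ is minimal at $\varepsilon=0$. By (B.1), $\langle\psi,H\rangle=\langle\psi_F,H\rangle$ for all step laws $H$ on $J_F$, so $\psi=\psi_F$.

(c) Write $\psi_s=\psi_{F_s}$ and fix a step law $H$ on $J_F$. The map $(s,\varepsilon)\mapsto D(F_s+\varepsilon(H-F))$ is concave on the open set where its argument has a positive density on $J_F$. By (B.1), it has partial derivatives everywhere on this set. A concave function with this property is continuously differentiable (Rockafellar, 1970, Theorems 25.2 and 25.5).

Thus $\langle\psi_s,H-F\rangle$ and $\langle\psi_s,G-F\rangle$ are continuous in $s\in[0,1)$. So is $\langle\psi_s,F\rangle=D(F_s)-s\langle\psi_s,G-F\rangle$, and hence so is $\langle\psi_s,H\rangle$. Finally, near any interior point, the nondecreasing function $x+\psi_s(x)$ lies between its averages over short intervals just to the left and just to the right. These averages are continuous in $s$, and each $\psi_s$ is continuous in $x$, which gives joint continuity. ∎

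**Lemma B.3.** Fix $x_0,x_1\in(a,b)$. Let $F$ range over the regular laws with $J_F\subseteq[a,b]$ and $x_0,x_1\in\operatorname{int}J_F$. Then the set of points $(\psi_F(x_0),\psi_F(x_1))$ has empty interior in $\mathbb R^2$.

*Proof.* Suppose that the set contains a square of side $\sigma>0$. Choose $n=N^2$ such laws $G_1,\dots,G_n$ whose points form a grid of mesh $\sigma/N$ in this square. Write $\psi_i=\psi_{G_i}$, and take $u$ from Proposition 2.4(c).

Let $i\ne j$ with $u_i\le u_j$. Let $H$ be uniform on a short interval around $x\in\{x_0,x_1\}$, and let $\varepsilon>0$ be so small that $\varepsilon H\le G_i$ as measures. Define a signal as follows. If $\theta=j$, put $S=\{i,j\}$. If $\theta=i$, put $S=\{i,j\}$ with probability $\varepsilon\,(\mathrm dH/\mathrm dG_i)(L)$. In all other cases, put $S=\{\theta\}$. Multiplied by $n$, inequality (2.3) reads
$$
(1-\varepsilon)\rho\Big(\frac{G_i-\varepsilon H}{1-\varepsilon}\Big)+(1+\varepsilon)\rho\Big(\frac{G_j+\varepsilon H}{1+\varepsilon}\Big)-\rho(G_i)-\rho(G_j)\le\varepsilon(u_j-u_i).
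$$
By (B.1), the left side equals $\varepsilon\langle\psi_j-\psi_i,H\rangle+o(\varepsilon)$. Letting $\varepsilon\downarrow0$ and then shrinking the interval gives
$$
\psi_j(x)-\psi_i(x)\le u_j-u_i\qquad\text{for }x\in\{x_0,x_1\}.\tag{B.3}
$$

At least $n/2$ indices satisfy $c_0\le u_i\le c_0+2C$. Visit their grid points in order of nondecreasing $u_i$. By (B.3), each coordinate increases by at most $2C$ in total, so its total variation is at most $4C+\sigma$. Every step has $\ell^1$-length at least $\sigma/N$. Hence
$$
\Big(\frac{N^2}2-1\Big)\frac\sigma N\le8C+2\sigma .
$$
Since $C$ does not depend on $N$, this fails for large $N$. ∎

**Lemma B.4.** Let $F$ be regular with $\psi=\psi_F$ not constant, and let $G$ be a step law supported in $\operatorname{int}J_F$. If $c=0$ minimizes $c\mapsto\langle\psi(\cdot+c),G\rangle$ on its domain, then $D(G)=\langle\psi,G\rangle$.

*Proof.* Put $F_s=(1-s)F+sG$, and $\psi_s=\psi_{F_s}$ for $s<1$. The set of $s\in[0,1]$ with $D(F_s)=\langle\psi,F_s\rangle$ is closed and contains $0$. Suppose that its maximum $s_0$ is below $1$. By uniqueness, $\psi_{s_0}=\psi$.

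Choose $x_0$ and $r>0$ such that $\psi$ is strictly monotone on $[x_0-3r,x_0+3r]$, and such that this interval and $\operatorname{supp}G+[-3r,3r]$ lie in $\operatorname{int}J_F$. We treat the increasing case, as the decreasing case is symmetric. By Lemma B.2(c), there are $s_1\in(s_0,1)$ and an open interval $Y$ containing $y_0=\psi(x_0)$ such that
$$
\psi_s(x_0-2r)<\psi_s(x_0-r)<y<\psi_s(x_0+r)\qquad\text{for all }s\in[s_0,s_1],\ y\in Y.
$$
By convexity, these $\psi_s$ are strictly increasing on $[x_0-r,x_0+r]$. The equation $\psi_s(x_0+c)=y$ thus has a unique solution $c(s,y)\in(-r,r)$. This solution is continuous in $(s,y)$, and $c(s_0,y_0)=0$.

Fix $x\in\operatorname{supp}G+[-r,r]$ and put $\zeta(s,y)=\psi_s(x+c(s,y))$. If $F'$ is the translate of $F_s$ by $-c(s,y)$, then uniqueness gives $\psi_{F'}=\psi_s(\cdot+c(s,y))$. Hence
$$
(y,\zeta(s,y))=(\psi_{F'}(x_0),\psi_{F'}(x)).
$$
All these laws $F'$ are supported in $J_F+[-r,r]$ and have $x_0$ and $x$ in the interior of their supports.

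Suppose that $\zeta(s_1,y_0)\ne\zeta(s_0,y_0)$. Then a fixed open interval lies between $\zeta(s_0,y)$ and $\zeta(s_1,y)$ for all $y$ near $y_0$. By the intermediate value theorem in $s$, the points $(y,\zeta(s,y))$ cover an open rectangle, which contradicts Lemma B.3.

With $c_1=c(s_1,y_0)$, we conclude that $\psi_{s_1}(x+c_1)=\psi(x)$ for all such $x$. Therefore
$$
\langle\psi_{s_1},G\rangle=\langle\psi(\cdot-c_1),G\rangle\ge\langle\psi,G\rangle\qquad\text{and}\qquad\langle\psi_{s_1},F\rangle\ge D(F)=\langle\psi,F\rangle .
$$
It follows that $D(F_{s_1})=\langle\psi_{s_1},F_{s_1}\rangle\ge\langle\psi,F_{s_1}\rangle\ge D(F_{s_1})$, contradicting the maximality of $s_0$. Thus $s_0=1$, which is the claim. ∎
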